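# THE RANK THEOREM FOR CONVEX COMPOSITIONS: SHARP LOCAL BOUNDS AND GLOBAL FAILURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chain rule of Pennanen and Eckstein applies to compositions $g\circ h$ in which $h$ is convex with respect to a cone and $g$ is convex and monotone with respect to that cone. We ask how small the intermediate space can be when the composite function is given. In classical analysis, a smooth function whose Jacobian has constant rank $r$ factors locally through $r$ dimensions. For convex compositions we show that a $C^2$ function of constant rank $r$, strongly convex with respect to a closed pointed cone, factors locally through $r(r+3)/2$ dimensions. This number is best possible for every $r\ge2$, while one dimension suffices for $r=1$. Globally there is no bound in terms of the rank. For every $n\ge3$ we construct a polynomial function on a simplex in $\mathbb R^n$, with $n^2$ strongly convex components and Jacobian of constant rank two, which is neither a convex composition through fewer than $n$ dimensions nor a pointwise limit of such compositions.

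## 1 Introduction

Let $\Omega$ be a nonempty open convex subset of $\mathbb R^n$, and let $K$ be a convex cone containing the origin in a finite-dimensional space $V$. We use the sign convention of Pennanen and Eckstein [11], so that $f:\Omega\to V$ is *$K$-convex* when
$$f(\lambda x_1+(1-\lambda)x_2)-\lambda f(x_1)-(1-\lambda)f(x_2)\in K\qquad\forall x_1,x_2\in\Omega,\ \lambda\in(0,1).$$
The same definition applies on any convex domain. Thus $\mathbb R^m_-$-convexity is componentwise convexity. For a $K$-convex function $g$, the cone $\operatorname{rc}_Kg$ consists of the vectors $k$ such that $u+\lambda k\in\operatorname{dom}g$ and $g(u+\lambda k)-g(u)\in K$ for all $u\in\operatorname{dom}g$ and $\lambda\geq0$.

In [11], the Jacobian $\mathrm D_Kf(x)$ is the sublinear mapping whose graph is the tangent cone to the $K$-epigraph of $f$ at $(x,f(x))$. The main calculus rule there concerns representations
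$$f=g\circ h,\qquad h:\Omega\to U\ \text{ is $K_U$-convex},\qquad g\ \text{ is $K$-convex},\qquad K_U\subset\operatorname{rc}_Kg,\tag{1}$$
with $h(\Omega)\subset\operatorname{dom}g$. Under a constraint qualification, the adjoint Jacobians satisfy
$$\mathrm D_K^*f(x)=\mathrm D^*_{K_U}h(x)\,\mathrm D_K^*g(h(x))$$
[11, Theorem 12]. We call (1) a *convex factorization of $f$ through $U$*. The least possible dimension of $U$ is the *convex rank* of $f$, written $\operatorname{crk}f$. No smoothness is required of $g$ or $h$, and $K_U$ need not be closed or pointed. Taking one factor to be the identity gives
$$\operatorname{crk}f\le\min\{n,\dim V\}.\tag{2}$$
The *local convex rank* at $x$ is the least convex rank of a restriction of $f$ to an open convex neighborhood of $x$.

The classical chain rule has a converse, the rank theorem: a smooth function whose Jacobian has constant rank $r$ factors locally through $\mathbb R^r$. The purpose of this paper is to determine how much of this converse survives for convex compositions.

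Compositions of the form (1) are studied further in [1, 5, 10, 14]. The closest question in this literature is that of Gissler and Hoheisel [5], who ask whether a suitable cone $K_U$ exists for a given pair $g,h$ with convex composition. For closed proper convex $g$, Vielma [14, Proposition 4.1] shows that the existence of such a closed cone amounts to joint convexity of $g(h(x)+u)$. In both papers the factors are fixed and $g$ is real-valued. We allow the factors, the cone and the intermediate space to be chosen anew. This is trivial for real-valued $f$, by (2), so the question belongs to the vector-valued chain rule of [11].

Three other lines of work are related. Our treatment of rank one adapts the construction of least concave utility functions [2, 4, 7]. Ekeland and Nirenberg [3] study a convex version of another normal form theorem, that of Darboux. Without convexity, the rank of the Jacobian is compared with the least intermediate dimension by Jacot [6]. We know of no earlier bounds of the kind proved below.

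Section 2 describes convex rank by means of spaces of minorants. Section 3 shows that the rank theorem holds unchanged for $C^2$ strongly convex functions of rank one. Section 4 constructs, for each $n\geq 3$, a strongly convex polynomial function of constant rank two whose convex rank is $n$. Section 5 proves that, among $C^2$ strongly convex functions of constant rank $r\geq2$, the largest local convex rank is exactly $r(r+3)/2$. Section 6 gives a nonsmooth function of three quadratic forms whose Jacobian at a single point forces equality in (2). Section 7 draws consequences for composite models in convex programming.

## 2 Convex factorizations

The polar of a set $C$ is $C^*=\{u^*\mid\langle u^*,u\rangle\le0\ \forall u\in C\}$. If $K$ is closed, then $f$ is $K$-convex exactly when $\langle v,f\rangle$ is convex for every $v\in K^*$. We write $\mathbb S^r$ for the symmetric $r\times r$ matrices, and $H[z]=\langle z,Hz\rangle$ for $H\in\mathbb S^r$.

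A function $w$ *supports* a real-valued function $\varphi$ at $x$ if $w$ is convex on $\Omega$, $w\le\varphi$ on $\Omega$, and $w(x)=\varphi(x)$. If $\varphi$ is differentiable at $x$, then $w$ lies between $\varphi$ and its tangent affine function at $x$. In particular, $w$ is then differentiable at $x$, with the same gradient.

The next lemma relates convex rank to supremal generators in the sense of Kutateladze and Rubinov [8].

**Lemma 1** *Let $f:\Omega\to\mathbb R^m$ be componentwise convex. Then $\operatorname{crk}f\le d$ if and only if there is a linear space $W$ of functions on $\Omega$, containing the constants and of dimension at most $d+1$, such that every $f_i$ is supported at every point of $\Omega$ by a member of $W$.*

**Proof.** Suppose that (1) holds with $\dim U\le d$. After a translation, $0\in h(\Omega)$. We may replace $U$ by the span of $h(\Omega)$, intersecting $K_U$ and $\operatorname{dom}g$ with this span.

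We claim that $h(x)\in\operatorname{int}\operatorname{dom}g$ for every $x\in\Omega$. Otherwise some $u^*\ne0$ attains its maximum over $\operatorname{dom}g$ at $h(x)$. Since $h(x)+K_U\subset\operatorname{dom}g$, we have $u^*\in K_U^*$. Then $\langle u^*,h\rangle$ is convex and attains its maximum on the open set $\Omega$. It is therefore constant, and hence zero. This is impossible because $h(\Omega)$ spans $U$.

Consequently, $g_i$ has a subgradient $u^*$ at $h(x)$. For $k\in K_U$ we have $\langle u^*,k\rangle\le g_i(h(x)+k)-g_i(h(x))\le0$, so $u^*\in K_U^*$. Thus $f_i(x)+\langle u^*,h-h(x)\rangle$ supports $f_i$ at $x$. We take for $W$ the span of $1$ and the coordinates of $h$.

Conversely, let $1,h_1,\dots,h_d$ span $W$, and put $h=(h_1,\dots,h_d)$. Let $g_i$ be the supremum of the affine functions $\alpha$ on $\mathbb R^d$ such that $\alpha\circ h$ is convex and $\alpha\circ h\le f_i$. Let $\operatorname{dom}g$ be the set where all the $g_i$ are finite, and let $K_U$ be the polar of the set of linear parts of all these $\alpha$. Then (1) holds. □

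Replacing $W$ by the span of its convex members, we will always assume that $W$ is spanned by convex functions. Its members are then continuous.

The gradient at $x$ is a linear operation on those members of $W$ that are differentiable at $x$, and it vanishes on constants. Hence Lemma 1 gives the expected inequality $\operatorname{rank}\nabla f(x)\le\operatorname{crk}f$ wherever $f$ is differentiable.

Like ordinary rank, convex rank is lower semicontinuous.

**Lemma 2** *Let $f^\nu:\Omega_\nu\to\mathbb R^m$ be componentwise convex functions on open convex sets, with $\operatorname{crk}f^\nu\le d$. Suppose that each point of $\Omega$ belongs to $\Omega_\nu$ for all large $\nu$, and that $f^\nu$ converges pointwise to $f:\Omega\to\mathbb R^m$. Then $\operatorname{crk}f\le d$.*

**Proof.** Let $W_\nu$ be given by Lemma 1, and fix a nonprincipal ultrafilter on the positive integers. Let $W$ consist of the pointwise limits, along the ultrafilter, of those sequences $w^\nu\in W_\nu$ that are bounded at each point of $\Omega$. This is a linear space containing the constants. Evaluating any $d+2$ of its members at any $d+2$ points gives a limit of singular matrices. Hence $\dim W\le d+1$.

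Fix $x\in\Omega$ and, for large $\nu$, let $w^\nu\in W_\nu$ support $f_i^\nu$ at $x$. Given $y\in\Omega$, write $x=\lambda y+(1-\lambda)y'$ with $y'\in\Omega$ and $0<\lambda<1$. For large $\nu$,
$$\lambda^{-1}\big(f_i^\nu(x)-(1-\lambda)f_i^\nu(y')\big)\le w^\nu(y)\le f_i^\nu(y).$$
So the sequence is pointwise bounded, and its limit supports $f_i$ at $x$. □

We will twice use the Borsuk–Ulam theorem [9]: a continuous function from a sphere in $\mathbb R^n$ to $\mathbb R^{n-1}$ takes equal values at some pair of antipodal points.

**Lemma 3** *Let $W$ be as in Lemma 1 with $d<n$, and let $B\subset\Omega$ be a closed ball. There are antipodal points $x,x'$ on the boundary of $B$ such that $f(x)=f(x')$, and such that a member of $W$ supports $f_i$ at $x$ if and only if it supports $f_i$ at $x'$.*

**Proof.** The Borsuk–Ulam theorem gives antipodal points with $w(x)=w(x')$ for all $w\in W$. Each $f_i$ is a pointwise maximum of members of $W$, so $f_i(x)=f_i(x')$. The last assertion follows. □

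## 3 Functions of rank one

Let $K$ be closed and pointed. We say that a $C^2$ function $f$ is *strongly $K$-convex at $x$* if $\langle v,f\rangle$ has a positive definite Hessian at $x$ for every nonzero $v\in K^*$. Equivalently, $f''(x)[z,z]\in-\operatorname{int}K$ for all $z\ne0$. For $K=\mathbb R^m_-$, this means that each component has a positive definite Hessian.

The idea of the next proof is to choose the least convex function with the given level sets, as in [2, 4, 7].

**Theorem 1** *Let $K$ be closed and pointed, and let $f=G\circ q$, where $q:\Omega\to\mathbb R$ and $G$ are of class $C^2$. If $f$ is strongly $K$-convex and $\nabla f$ has rank one at every point of $\Omega$, then $\operatorname{crk}f=1$.*

**Proof.** Since $f$ is not constant, $\operatorname{crk}f\ge1$. By (2) we may assume $n\geq2$. As $\nabla q$ never vanishes, $I=q(\Omega)$ is an open interval. For nonzero $v\in K^*$, put $\gamma_v=\langle v,G\rangle$. Then
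$$\gamma_v''(q(x))\langle\nabla q(x),z\rangle^2+\gamma_v'(q(x))\nabla^2q(x)[z]>0\qquad\forall z\ne0.\tag{3}$$
Taking $z\perp\nabla q(x)$ shows that the $\gamma_v'$ have no zeros and all have the same sign. Replacing $q$ by $-q$ if necessary, we make them positive. Then $\nabla^2q(x)[z]\ge0$ whenever $z\perp\nabla q(x)$.

For $s\in I$, let
$$\kappa(s)=\sup\{-\nabla^2q(x)[z]\mid q(x)=s,\ \langle\nabla q(x),z\rangle=1\}.$$
This function is lower semicontinuous because $q$ has no critical points, and $\kappa\le\gamma_v''/\gamma_v'$ by (3). It is therefore measurable and locally bounded. Fix $s_0\in I$, choose $\psi$ with $\psi'(s)=\exp\int_{s_0}^s\kappa$, and put $h=\psi\circ q$ and $g=G\circ\psi^{-1}$.

Let $\phi$ be the restriction of $q$ to a line. The function $(\psi\circ\phi)'=\psi'(\phi)\phi'$ is locally Lipschitz. Where $\phi'=0$, its derivative is $\psi'(\phi)\phi''\ge0$. At almost every other point, its derivative is $\psi'(\phi)(\kappa(\phi)\phi'^2+\phi'')\ge0$. Thus $h$ is convex.

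The derivative of $\langle v,g\rangle$ at $\psi(s)$ is $\gamma_v'(s)/\psi'(s)$, which is positive and nondecreasing. If $\psi(I)$ is bounded below, each $\langle v,g\rangle$ therefore has a finite limit at its left endpoint. So does $g$, since $K^*$ spans $V^*$, and we extend $g$ to the left by this constant value. In either case $g$ is $K$-convex and $\mathbb R_-\subset\operatorname{rc}_Kg$. □

Combined with the classical rank theorem, this shows that a $C^2$ strongly $K$-convex function of constant rank one has local convex rank one.

## 4 Functions of rank two

With $\mathbb R^2$ in place of $\mathbb R$, the hypotheses of Theorem 1 do not even give $\operatorname{crk}f<n$.

**Theorem 2** *Let $n\ge3$ and $m=n^2$. There are an open simplex $\Omega\subset\mathbb R^n$ and polynomial functions $q:\mathbb R^n\to\mathbb R^2$ and $G:\mathbb R^2\to\mathbb R^m$ such that $f=G\circ q$ has the following properties.*

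*(a) Every component of $f$ has a positive definite Hessian throughout $\operatorname{cl}\Omega$.*

*(b) $\nabla f$ has rank two throughout $\operatorname{cl}\Omega$.*

*(c) As an $\mathbb R^m_-$-convex function on $\Omega$, $f$ has convex rank $n$.*

**Proof.** Let $b=(1,\dots,1)$ and $M_t=\operatorname{diag}(1+t,\dots,n+t)$. Put $a(t)=M_t^{-1}b$ whenever $M_t$ is invertible. For $t>0$, let $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ be the inner product and norm defined by $M_t$, and put
$$\varphi_t(x)=\|x-a(t)\|_t.$$
These convex functions depend on $x$ through only two quadratics:
$$\varphi_t^2=q_1+tq_2+\langle b,a(t)\rangle,\qquad q_1(x)=M_0[x]-2\langle b,x\rangle,\quad q_2(x)=|x|^2.\tag{4}$$
We will show that $n^2$ of them have convex rank $n$, and then replace them by polynomials.

*The domain.* The vectors $a(1),\dots,a(n)$ are the columns of a Cauchy matrix, so they form a basis. Let $S$ be the interior of the simplex with vertices $0,a(1),\dots,a(n)$. A point $x\in S$ has coordinates $x_l=\sigma(l)$, where
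$$\sigma(s)=\sum_{k=1}^n\frac{\mu_k}{s+k},\qquad\mu_k>0.$$
The Cauchy–Schwarz inequality gives $2\sigma'^2<\sigma\sigma''$ for $s>0$, so $1/\sigma$ is strictly concave there. Hence $1/x_1+1/x_3<2/x_2$. Every $a(t)$ satisfies this relation with equality, so $S$ contains none of these points. The gradients $2(M_0x-b)$ and $2x$ of $q_1$ and $q_2$ are dependent only at the origin and at the points $a(t)$. Thus $q=(q_1,q_2)$ has rank two on $S$.

*Two estimates.* Fix a closed ball $B\subset S$. Since the $a(k)$ form a basis, there is a $\gamma>0$ such that any two antipodal boundary points of $B$ can be labeled $x,x'$ so that
$$\langle x'-x,a(k)\rangle\ge\gamma\tag{5}$$
for some $k\in\{1,\dots,n\}$.

Consider such $x,x',k$. Let $t=k+\delta$ with $0<\delta\le1$, and suppose that $\varphi_t(x)=\varphi_t(x')$. Let $\ell_t$ and $\ell_t'$ be the tangent affine functions of $\varphi_t$ at $x$ and $x'$, and put $y(s)=(1-s)a(k)+sx$. We claim that for $0<s\le1$,
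$$\ell_t'(y(s))-\ell_t(y(s))\ge c\delta-Cs,\tag{6}$$
$$\varphi_t(y(s))-\ell_t(y(s))\le C\min\{\delta,\delta^2/s\},\tag{7}$$
where the constants $0<c\le C$ depend only on $n$ and $B$.

By compactness, $\varphi_t(x)$ lies between two positive constants for $x\in B$ and $1\le t\le n+1$. We have
$$\ell_t(y)=\frac{\langle x-a(t),M_ty-b\rangle}{\varphi_t(x)},\qquad\ell_t'(y)-\ell_t(y)=\frac{\langle x'-x,M_ty-b\rangle}{\varphi_t(x)}.$$
Since $M_ty(s)-b=\delta a(k)+sM_t(x-a(k))$, inequality (6) follows from (5).

For (7), write $y(s)-a(t)=sP+E$, where $P=x-a(t)$ and $E=(1-s)(a(k)-a(t))$. Then $\|E\|_t=O(\delta)$ uniformly, and the left side of (7) equals
$$\|sP+E\|_t-s\|P\|_t-\frac{\langle P,E\rangle_t}{\|P\|_t}.$$
This is at most $2\|E\|_t$. It is also at most $\|E\|_t^2/(2s\|P\|_t)$, by the inequality $\|z\|_t\le(\|z\|_t^2+\lambda^2)/(2\lambda)$ with $z=sP+E$ and $\lambda=s\|P\|_t$. This proves (7).

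*The choice of components.* Fix $\theta\in(0,1)$ so small that every $n\times n$ matrix $A$ satisfying
$$0\le A_{ji}\le C,\qquad A_{ii}\ge c/2,\qquad A_{ji}\le2C^2\theta/c\ \text{ for }j>i\tag{8}$$
is nonsingular. This is possible because every term of the determinant, other than the diagonal term, has a factor with $j>i$.

Put $s_i=c\theta^i/(2C)$. The points $(1-s_i)a(k)+s_ix$, with $x\in B$ and $1\le i,k\le n$, form a compact subset of $S$. Let $\Omega$ be an open simplex containing this set and $B$, with $\operatorname{cl}\Omega\subset S$. Define $F:\Omega\to\mathbb R^{n^2}$ to have the components
$$\varphi_{k+\theta^j},\qquad1\le j,k\le n.$$

*The lower bound.* Suppose that $\operatorname{crk}F<n$. Take $W$ from Lemma 1, with $\dim W\le n$, and take $x,x'$ from Lemma 3. Label these points and choose $k$ so that (5) holds. For $t_j=k+\theta^j$, let $w_j\in W$ support $\varphi_{t_j}$ at $x$. It also supports $\varphi_{t_j}$ at $x'$, so
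$$\max\{\ell_{t_j},\ell_{t_j}'\}\le w_j\le\varphi_{t_j}\quad\text{on }\Omega.$$
By (6) and (7), the matrix
$$A_{ji}=\theta^{-j}(w_j-\ell_{t_j})(y(s_i))$$
satisfies (8), and is therefore nonsingular.

If $\sum_j\beta_jw_j$ is constant, then it equals its tangent affine function at $x$, which is $\sum_j\beta_j\ell_{t_j}$. Thus $\sum_j\beta_j\theta^jA_{ji}=0$ for all $i$, and $\beta=0$. So $1,w_1,\dots,w_n$ are linearly independent, contradicting $\dim W\le n$. Together with (2), this gives $\operatorname{crk}F=n$.

*Passage to polynomials.* On $\operatorname{cl}\Omega$, the squares of the components of $F$ take values in a compact interval $I\subset(0,\infty)$. For $\epsilon>0$, the Hessian of $\varphi_t+\epsilon\varphi_t^2$ on $\operatorname{cl}\Omega$ is at least $2\epsilon M_t$. Choose a polynomial $\omega_\epsilon$ within $\epsilon$ of $s\mapsto\sqrt s+\epsilon s$ in $C^2(I)$. If the approximation is close enough, then $\omega_\epsilon'>0$ on $I$, and the $n^2$ functions $\omega_\epsilon(\varphi_t^2)$, $t=k+\theta^j$, have positive definite Hessians on $\operatorname{cl}\Omega$.

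Let $f$ have these components. By (4), $f$ is a polynomial function of $q$, and the gradients of its components are positive multiples of $\nabla q_1+t\nabla q_2$. This gives (a) and (b). As $\epsilon\downarrow0$, $f$ converges to $F$, so Lemma 2 gives (c) for small $\epsilon$. □

## 5 The local rank theorem

The preceding proof compares values of $f$ at distant points. Near a single point of strong convexity, there is a bound depending only on the rank. It is obtained by adjoining to $q$ the products of its coordinates.

**Theorem 3** *Let $K$ be closed and pointed, and let $f:\Omega\to V$ be $K$-convex and of class $C^2$. If $f$ is strongly $K$-convex at $\bar x$ and $\nabla f$ has constant rank $r$ near $\bar x$, then the local convex rank of $f$ at $\bar x$ is at most $r(r+3)/2$.*

**Proof.** By the classical rank theorem, $f=G\circ q$ near $\bar x$, where $q$ has values in $\mathbb R^r$, $q(\bar x)=0$, and both factors are $C^2$. Write
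$$G(y)=G(0)+Ay+B(yy^T)+R(y),$$
where $A$ and $B$ are linear, and $R$ and its first two derivatives vanish at $0$. Fix $e\in-\operatorname{int}K$, and let $\Sigma$ be the set of unit vectors in $K^*$. Then $\langle v,e\rangle$ has a positive lower bound on $\Sigma$.

Let $U=\mathbb R^r\times\mathbb S^r$, which has dimension $r(r+3)/2$, and define
$$h=(q,qq^T),\qquad T(y,Y)=Ay+B(Y)-\epsilon(\operatorname{tr}Y)e.$$
Then $T\circ h=f-G(0)-R\circ q-\epsilon|q|^2e$, and the second derivative of $R\circ q$ vanishes at $\bar x$. We can therefore fix $\epsilon>0$ so that $\langle T^*v,h\rangle$ has a positive definite Hessian at $\bar x$ for every $v\in\Sigma$. By compactness, there are $\eta>0$ and an open ball $\Omega'$ around $\bar x$ such that
$$\langle u^*,h\rangle\text{ is convex on }\Omega'\quad\text{whenever }\operatorname{dist}(u^*,T^*\Sigma)\le\eta.\tag{9}$$

Let $\chi$ be a smooth function on $\mathbb R^r$, equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$. Let $\psi_\rho(y)$ be $|y|^2$ for $|y|\le3\rho$, and $6\rho|y|-9\rho^2$ otherwise. The function $\psi_\rho$ is convex and $C^1$. Put
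$$\Gamma(y)=\epsilon\psi_\rho(y)e+\chi(y/\rho)R(y).$$
As $\rho\downarrow0$, the first and second derivatives of the last term tend uniformly to zero. So for small $\rho$ we have $\|\nabla\Gamma\|\le\eta$ everywhere, and each $\langle v,\Gamma\rangle$ with $v\in\Sigma$ is convex on $\{|y|<3\rho\}$. On $\{|y|>2\rho\}$ it agrees with the convex function $\epsilon\langle v,e\rangle\psi_\rho$. Being locally convex, it is convex on $\mathbb R^r$.

Hence
$$g(y,Y)=G(0)+T(y,Y)+\Gamma(y)$$
is a $C^1$ and $K$-convex function on $U$. Shrink $\Omega'$ so that $|q|\le\rho$ on it. Then $g\circ h=f$ on $\Omega'$.

Let $K_U$ be the polar of $\{\nabla g(u)^*v\mid u\in U,\ v\in\Sigma\}$. By (9), $h$ is $K_U$-convex on $\Omega'$. Each $\langle v,g\rangle$ with $v\in\Sigma$ is nonincreasing in every direction of $K_U$. Since $K$ is closed, $K_U\subset\operatorname{rc}_Kg$. □

For $r=1$, Theorem 1 improves this bound from two to one. We will show that no improvement is possible for $r\ge2$. The first step turns a factorization with possibly nonsmooth factors into a condition on the derivatives of $f$.

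Call a list $(p_i,H_i)\in\mathbb R^n\times\mathbb S^n$, $i=1,\dots,m$, *$d$-reducible* if there are a subspace $N$ of codimension at most $d$ and matrices $P_i\in\mathbb S^n$ such that
$$0\preceq P_i\preceq H_i,\qquad P_iN=\{0\},\qquad\dim\operatorname{span}\{(p_i,H_i-P_i)\}_{i=1}^m\le d.$$
The $d$-reducible lists form a closed set. Indeed, along a convergent sequence of such lists the matrices $P_i$ are bounded, and the subspaces $N$ have a convergent subsequence.

We use Alexandrov's theorem in the following form [13, Theorems 13.2 and 13.51]. A convex function $\varphi$ on $\Omega$ has, at almost every $x$, an expansion
$$\varphi(x+z)=\varphi(x)+\langle\nabla\varphi(x),z\rangle+\tfrac12H[z]+o(|z|^2)$$
with $H\in\mathbb S^n$, and $\nabla\varphi(x+z)=\nabla\varphi(x)+Hz+o(|z|)$ as $x+z\to x$ through points of differentiability.

**Lemma 4** *If $f:\Omega\to\mathbb R^m$ is componentwise convex and $C^2$, and $\operatorname{crk}f\le d$, then the list $(\nabla f_i(x),\nabla^2f_i(x))$ is $d$-reducible for some $x\in\Omega$.*

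**Proof.** Decreasing $d$ if necessary, let $1,h_1,\dots,h_d$ be a basis of convex functions for the space $W$ of Lemma 1. Let $E$ be the dense set of points at which the conclusion of Alexandrov's theorem holds for every component of $h=(h_1,\dots,h_d)$. Choose $x\in E$ so that $T=\nabla h(x)$ has the largest rank occurring on $E$. Let $N=\ker T$, and let $S[\cdot,\cdot]$ be the $\mathbb R^d$-valued second derivative of $h$ at $x$. We first show that
$$S[z,z]\in\operatorname{ran}T\qquad\forall z\in N.\tag{10}$$
Choose points $x_s=x+sz+o(s)$ in $E$. As $s\downarrow0$, we have $\nabla h(x_s)\to T$ and $s^{-1}\nabla h(x_s)z\to S[z,z]$. If (10) failed, $\nabla h(x_s)$ would have larger rank than $T$ for small $s$.

Let $\langle u_i,h\rangle+c_i$ support $f_i$ at $x$. Put $H_i=\nabla^2f_i(x)$ and $P_i=H_i-\langle u_i,S\rangle$. The supporting function is convex and lies below $f_i$, so $0\preceq P_i\preceq H_i$. Moreover,
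$$(\nabla f_i(x),H_i-P_i)=(T^*u_i,\langle u_i,S\rangle)$$
depends linearly on $u_i\in\mathbb R^d$. It remains to show that $P_iz=0$ for $z\in N$.

Let $w^s=\langle u^s,h\rangle+c^s$ support $f_i$ at $x+sz$. It lies between $f_i$ and the tangent affine function of $f_i$ at $x+sz$. Hence $w^s$ remains pointwise bounded as $s\downarrow0$, and so bounded in the finite-dimensional space $W$. Along a subsequence, it converges to a function $\langle u,h\rangle+c$ supporting $f_i$ at $x$. Thus $T^*u=\nabla f_i(x)=T^*u_i$.

Since $Tz=0$, we have $\langle\nabla f_i(x),z\rangle=0$ and
$$f_i(x+sz)-f_i(x)\le w^s(x+sz)-w^s(x)=\tfrac12s^2\langle u^s,S[z,z]\rangle+o(s^2).$$
It follows that $H_i[z]\le\langle u,S[z,z]\rangle$. By (10), the right side equals $\langle u_i,S[z,z]\rangle$. Hence $P_i[z]=0$, and $P_iz=0$ because $P_i\succeq0$. □

The second step is a degree bound which does not depend on the number of variables of $f$.

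**Lemma 5** *Let $d+1=r(r+3)/2$. There is a positive integer $\Delta$, depending only on $r$, with the following property. For every subspace $\Lambda\subset\mathbb R^r\times\mathbb S^{r+d}$ of dimension at most $d$, some nonzero polynomial of degree at most $\Delta$ on $\mathbb R^r\times\mathbb S^r$ vanishes at all $(p,Q)$ for which there is a $(p,E)\in\Lambda$ with*
$$Q[y]=\max_{\zeta\in\mathbb R^d}E[(y,\zeta)]\qquad\forall y\in\mathbb R^r.\tag{11}$$

**Proof.** Write $E=\begin{pmatrix}A&B^T\\B&C\end{pmatrix}$ with $C\in\mathbb S^d$. If (11) holds, then $C\preceq0$ and $B^T$ vanishes on $\ker C$. Choose $J\subset\{1,\dots,d\}$ so that the coordinate subspace $\mathbb R^J$ is complementary to $\ker C$. Then $C_{JJ}$ is negative definite, and maximizing over $\mathbb R^J$ gives
$$Q=A-B_J^TC_{JJ}^{-1}B_J.\tag{12}$$
For empty $J$, we read this as $Q=A$ and put $\det C_{JJ}=1$.

Fix $J$, and define $Q$ by (12). The coordinates of $(\det C_{JJ})\cdot(p,Q)$ are polynomials in $(p,E)$ of degree at most $d+1$. So if $\Phi$ is a polynomial of degree at most $e$, then $(\det C_{JJ})^e\Phi(p,Q)$ is a polynomial in $(p,E)$ of degree at most $e(d+1)$. Restricting it to $\Lambda$ defines a linear transformation from a space of dimension $\binom{e+d+1}{d+1}$ to one of dimension at most $\binom{e(d+1)+d}{d}$.

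The first dimension exceeds the second for some $e$ depending only on $d$. The kernel then contains a nonzero $\Phi_J$. The product of the $\Phi_J$ over all $J$ has the required property, with $\Delta=2^de$. □

**Theorem 4** *For every $r\ge2$, there are integers $n,m$, an open ball $\Omega\subset\mathbb R^n$, and a polynomial function $f:\Omega\to\mathbb R^m$ of degree four such that, at every point of $\Omega$, the components of $f$ have positive definite Hessians, $\nabla f$ has rank $r$, and the local convex rank of $f$ with respect to $\mathbb R^m_-$ is $r(r+3)/2$.*

**Proof.** Take $d$ and $\Delta$ as in Lemma 5, and let $m=\binom{\Delta+d+1}{d+1}$. Call a list of $m$ points of $\mathbb R^r\times\mathbb S^r$ *generic* if no nonzero polynomial of degree at most $\Delta$ vanishes at all of them. This is the nonvanishing of a determinant which is not identically zero, so generic lists are dense.

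For $p=(p^{(1)},\dots,p^{(r)})$ and $l=1,\dots,m$, put $\alpha_l(p)=lp^{(1)}+p^{(2)}$. Choose vectors $p_1,\dots,p_m\in\mathbb R^r$ with positive coordinates and distinct ratios $p_i^{(2)}/p_i^{(1)}$. This is where $r\ge2$ is used. Choose positive definite $Z_1,\dots,Z_m\in\mathbb S^r$, and set
$$Q_i=\sum_{l=1}^m\frac{(p_i^{(1)})^2}{\alpha_l(p_i)}Z_l.\tag{13}$$
Up to positive row factors, the coefficients in (13) form the invertible Cauchy matrix with entries $1/(l+p_i^{(2)}/p_i^{(1)})$. The lists $(p_i,Q_i)$ obtained in this way therefore form a nonempty open set, and we choose a generic one. In particular, the $p_i$ span $\mathbb R^r$.

Let $n=r+rm$, and write points of $\mathbb R^n$ as $(y,z)=(y,z_1,\dots,z_m)$, with each block in $\mathbb R^r$. Define $L(p)\in\mathbb S^n$, depending linearly on $p$, by
$$L(p)[(y,z)]=\sum_{l=1}^m\Big(\alpha_l(p)|z_l|^2+2p^{(1)}\langle z_l,Z_l^{1/2}y\rangle\Big).$$
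Define $q:\mathbb R^n\to\mathbb R^r$ by requiring $\langle p,q(y,z)\rangle=\langle p,y\rangle+\frac12L(p)[(y,z)]$ for all $p$. For $\epsilon\ge0$, let
$$f_i^\epsilon=\langle p_i,q\rangle+\tfrac12Q_i[q]+\tfrac\epsilon2|q|^2.$$
At the origin, $f_i^\epsilon$ has gradient $(p_i,0)$ and Hessian form $H_i[(y,z)]+\epsilon|y|^2$, where by (13)
$$H_i[(y,z)]=L(p_i)[(y,z)]+Q_i[y]=\sum_{l=1}^m\alpha_l(p_i)\Big|z_l+\frac{p_i^{(1)}}{\alpha_l(p_i)}Z_l^{1/2}y\Big|^2.\tag{14}$$

We claim that the list $((p_i,0),H_i)$ is not $d$-reducible. Suppose that it is, with subspace $N$ and matrices $P_i$. Since $rm\ge d$, there is a surjective linear transformation $\tau:\mathbb R^{rm}\to\mathbb R^d$ with $\{0\}\times\ker\tau\subset N$. Because $P_iN=\{0\}$, there are unique $E_i\in\mathbb S^{r+d}$ such that
$$E_i[(y,\tau z)]=Q_i[y]-P_i[(y,z)]=(H_i-P_i-L(p_i))[(y,z)].$$
By the last expression, every linear relation among the pairs $((p_i,0),H_i-P_i)$ also holds among the pairs $(p_i,E_i)$. The latter therefore span a space $\Lambda$ of dimension at most $d$.

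By (14), for each $y$ there is a $z$ with $H_i[(y,z)]=0$. As $0\preceq P_i\preceq H_i$, we get $\min_zP_i[(y,z)]=0$. Thus $Q_i$ and $E_i$ satisfy (11). Lemma 5 now contradicts genericity, and the claim is proved.

The lists that are not $d$-reducible form an open set. So there are $\epsilon>0$ and an open ball $\Omega$ around the origin such that, for $f=f^\epsilon$, the list $(\nabla f_i(x),\nabla^2f_i(x))$ is $d$-reducible for no $x\in\Omega$.

By (14), the Hessians of the $f_i$ are positive definite at the origin. The rank of $\nabla f$ is $r$ at the origin, and it is at most $r$ everywhere because $f$ is a function of $q$. Shrinking $\Omega$, we obtain positive definite Hessians and rank $r$ throughout $\Omega$.

By Lemma 4, the restriction of $f$ to any nonempty open convex subset of $\Omega$ has convex rank at least $d+1=r(r+3)/2$. Theorem 3 gives the matching local upper bound. □

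## 6 Jacobians that do not factor

At a nonsmooth point, the generalized Jacobian alone can rule out every reduction of dimension. Let $k\ge2$, let $t_1,\dots,t_m$ be distinct real numbers, and define
$$p:\mathbb R^k\times\mathbb R^k\to\mathbb R^m,\qquad p_i(x,y)=|x+t_iy|.$$
This is a function of $|x|^2$, $\langle x,y\rangle$ and $|y|^2$. Where it is smooth, its classical Jacobian has rank at most three.

**Theorem 5** *Let $n=2k\geq4$, and let $f:\Omega\to\mathbb R^m$ be componentwise convex. If the graph of $\mathrm D_{\mathbb R^m_-}f(\bar x)$ is the $\mathbb R^m_-$-epigraph of $p$, then the local convex rank of $f$ at $\bar x$ is $\min\{n,m\}$. In particular, this holds for $p$ at the origin.*

**Proof.** At an interior point, the graph of the Jacobian is the epigraph of the directional derivative [11, Theorem 6]. So the functions $\nu(f(\bar x+\cdot/\nu)-f(\bar x))$ converge pointwise to $p$ as $\nu\to\infty$. Such rescalings preserve convex rank. By Lemma 2 and (2), it suffices to show that $\operatorname{crk}p\ge\min\{n,m\}$ on $\mathbb R^n$.

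Suppose that $d=\operatorname{crk}p<n$, and take $W$ from Lemma 1. We will find $m$ members of $W$ that are linearly independent modulo constants, which gives $d\ge m$. Apply Lemma 3 to the unit ball, obtaining a pair $\pm(x,y)\neq0$. Whenever $x+t_iy\ne0$, let $e_i$ be the unit vector in its direction, and let $w_i\in W$ support $p_i$ at both points. Comparison with the two tangent functions gives
$$|\langle e_i,x'+t_iy'\rangle|\le w_i(x',y')\le|x'+t_iy'|\qquad\forall(x',y').\tag{15}$$

Assume first that no $x+t_iy$ vanishes. Choose a two-dimensional subspace of $\mathbb R^k$ containing $x$ and $y$. Let $\bar w_i(s)$ be the average of $w_i(-se,e)$ over the unit vectors $e$ of this subspace. Then $\bar w_i$ is convex, and (15) gives
$$\frac2\pi|s-t_i|\le\bar w_i(s)\le|s-t_i|\qquad\forall s\in\mathbb R.$$
Let $J_{ij}\ge0$ be the jump of the derivative of $\bar w_i$ at $t_j$. Then $J_{ii}\ge4/\pi>1$ and $\sum_jJ_{ij}\le2$. So $J$ is strictly diagonally dominant, hence nonsingular, and the $w_i$ are independent modulo constants.

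Assume next that $x+t_iy=0$ for some $i$. Then $y\ne0$. With $e=y/|y|$, we have $e_j=\pm e$ for $j\ne i$, and (15) gives $w_j(\alpha e,\beta e)=|\alpha+t_j\beta|$. Let $w_i\in W$ support $p_i$ at $(e,0)$. On the half-plane $\alpha+t_i\beta>0$, we have $w_i(\alpha e,\beta e)=\alpha+t_i\beta$. Each of the other $m-1$ functions fails to be differentiable along exactly one ray in this half-plane, and these rays are distinct. Again the $m$ functions are independent modulo constants. □

## 7 Application to convex programming

The composite model of [11, Section 6] minimizes $f_0(x)+g(h(x))$, and its multiplier vectors lie in $U^*$. When a family of problems depends on $x$ through a few quantities, one may hope to use a single inner function $h$ with few coordinates for the whole family. Theorem 2 limits this possibility, and further layers of composition do not help.

**Corollary 1** *Let $f:\Omega\to\mathbb R^m$ be the function of Theorem 2.*

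*(a) Suppose that $h:\Omega\to U$ is $K_U$-convex and that, for each $\lambda\in\mathbb R^m_+$, one has $\langle\lambda,f\rangle=g_\lambda\circ h$ with $g_\lambda$ convex and nonincreasing in the directions of $K_U$. Then $\dim U\geq n$.*

*(b) There is an $\epsilon>0$ with the following property. Let $g_j$ be $K_j$-convex with values in $U_j$ for $j=1,\dots,L$, where $K_j\subset\operatorname{rc}_{K_{j+1}}g_{j+1}$ for $j<L$, $U_L=\mathbb R^m$ and $K_L=\mathbb R^m_-$. If $g_L\circ\dots\circ g_1$ is defined on $\Omega$ and is uniformly within $\epsilon$ of $f$, then $\dim U_j\ge n$ for every $j$.*

**Proof.** In (a), the functions $g_\lambda$ for the $m$ coordinate vectors $\lambda$ give a convex factorization of $f$ through $U$.

For (b), Lemma 2 gives an $\epsilon>0$ such that every componentwise convex function on $\Omega$ within $\epsilon$ of $f$ has convex rank $n$. Compositions of the form (1) are $K$-convex [11, Theorem 4]. By induction, $g_j\circ\dots\circ g_1$ is $K_j$-convex, and $g_L\circ\dots\circ g_{j+1}$ is $K_L$-convex with $K_j$ in its recession cone. These two functions form a convex factorization through $U_j$. □

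**Remark.** Some chain rules require monotonicity only from points in the range of $h$; see [1] and [14, Section 4]. In our notation, the condition is $g_i(h(x))\le g_i(h(x)-k)$ for $x\in\Omega$ and $k\in K_U$. If the $g_i$ are finite on $U$, our lower bounds remain valid under this weaker condition. Indeed, $h(x)$ then minimizes $g_i$ over $h(x)-K_U$, so the optimality condition [12, Theorem 27.4] gives a subgradient of $g_i$ at $h(x)$ in $K_U^*$. As in the proof of Lemma 1, it follows that $\operatorname{crk}f\le\dim U$.

Several questions remain. We have not tried to minimize $n$ and $m$ in Theorem 4, and we do not know how far the $n^2$ components in Theorem 2 can be reduced. We also do not know whether the local convex rank of a smooth function of constant rank is bounded in terms of that rank when strong convexity is dropped.
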